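# Sharp Waveform and Noise Conditions for the MSE of Single-Source MUSIC With Randomly Missing Data in Circular Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—Suryaprakash and Nadakuditi predicted the mean squared error (MSE) of single-source MUSIC on a large uniform linear array whose data are observed with probability $p$. Their formula rests on a conjecture, and assumes a low-coherence waveform and noise with bounded higher moments. We determine how far these hypotheses can be weakened when $p$ is fixed and the noise $\xi$ is i.i.d. and circular with finite fourth moment. We prove the conjecture, locate the phase transition for arbitrary waveforms, and prove a central limit theorem above it. For $p<1$, the predicted MSE is correct at all signal-to-noise ratios (SNRs) above their threshold if and only if the largest share of signal energy in one snapshot vanishes and $x^{10}\,\mathbb P(|\xi|>x)\to0$. Coherence lowers the threshold but can raise the limiting variance. The worst waveform is one pulse on a flat background, and its high-SNR loss factor is asymptotic to $4/(27p)$ as $p\to0$. The tenth moment comes from a lower bound: one noise entry slightly stronger than the masked signal makes the estimate asymptotically uniform.

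**Index Terms**—Direction of arrival (DOA), heavy tails, missing data, MUSIC, random matrix theory.

## I. INTRODUCTION

Subspace methods estimate directions of arrival from the leading singular vectors of an $n\times m$ matrix of sensor readings. The best known is Schmidt's MUSIC [2]. Its error for a fixed array was analyzed by Stoica and Nehorai [3] and by Li et al. [4]. When $n$ and $m$ grow proportionally, central limit theorems (CLTs) were proved by Hachem et al. [5] for unitarily invariant noise and by Vallet et al. [6] for Gaussian noise. Bao et al. [7] obtained singular vector fluctuations for non-Gaussian noise. All of these works assume complete data.

Suryaprakash and Nadakuditi [1] considered a distributed array that delivers each reading with probability $p$, the others being replaced by zeros. Building on [8], [9], they proved consistency above a phase transition and derived an MSE formula from a second-order conjecture. They left the conjecture and the CLT open. They assume that the noise has bounded higher moments and that the unit-norm waveform has entries of size at most $\mathrm{polylog}(m)/\sqrt m$. The latter low-coherence condition keeps the masked signal close to rank one. Incoherence is also assumed in recent work on phase transitions with missing data [10].

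We find the limits of both hypotheses for i.i.d. circular noise with finite fourth moment. First, we remove the coherence condition. The masked signal then need not be close to rank one, but two scalars still determine the threshold and the limiting variance. This proves the conjecture and the CLT, and lets us identify the best and worst waveforms.

Second, we show that the CLT does not give the MSE. Above the threshold, the MSE agrees with the limiting variance exactly when the noise tail is $o(x^{-10})$. Thus the conjecture of [1] can hold while the formula derived from it fails. To our knowledge, this criterion is new even for complete data.

Two known ideas underlie the second result. Splitting an MSE into local and outlier terms goes back to Rife and Boorstyn [11]. That a large entry of a random matrix creates an outlying eigenvalue is known from [12], [13], and explains the fourth-moment criterion of Lee and Yin [14]. Here we must also find what MUSIC returns on that rare event, when the signal is still present in the singular vector.

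Section II fixes the model. Section III treats waveforms, Section IV treats noise tails, and Section V evaluates the formulas. Section VI concludes. The appendices contain the random matrix and random polynomial results.

## II. SYSTEM MODEL AND THE MUSIC ALGORITHM

We use a half-wavelength uniform linear array and measure errors in the electrical angle $\omega=\pi\cos\theta$. The steering vector is
$$a(\omega)_k=n^{-1/2}e^{i\omega d_k},\qquad d_k=k-(n+1)/2,\quad 1\le k\le n.$$
We observe the entrywise product
$$\widetilde X=M\odot\big(\sigma a(\omega_0)v^H+m^{-1/2}\Xi\big),$$
where the waveform $v\in\mathbb C^m$ is a deterministic unit vector. Let $\hat u$ be the leading left singular vector of $\widetilde X$. MUSIC returns
$$\hat\omega=\arg\max_\omega|a(\omega)^H\hat u|.$$
Ties in either step are broken uniformly at random. The error $\Delta\omega\in[-\pi,\pi)$ is $\hat\omega-\omega_0$ modulo $2\pi$.

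Put $q=1-p$ and $t_j=|v_j|^2$, let $|v|$ be the vector of moduli, and define
$$A=p\,|v||v|^T+q\,\mathrm{diag}(t_1,\dots,t_m).$$
Let $\lambda_n$ be its largest eigenvalue, with unit eigenvector $y\ge0$, and set $\beta_n^2=p(|v|^Ty)^2/\lambda_n$. The following assumptions hold throughout.

1. We have $n/m\to c\in(0,\infty)$, and $\sigma>0$ and $p\in(0,1]$ are fixed. The mask $M$ has i.i.d. Bernoulli($p$) entries and is independent of $\Xi$.
2. The entries of $\Xi$ are i.i.d. copies of a fixed variable $\xi$ with $\mathbb E|\xi|^2=1$ and $\mathbb E|\xi|^4<\infty$. It is circular: $e^{i\phi}\xi$ has the law of $\xi$ for every $\phi$.
3. The limits $\lambda=\lim\lambda_n$ and $\beta=\lim\beta_n$ exist. This always holds along a subsequence.

The matrix $A$ is positive semidefinite with diagonal $(t_j)$, and $\lambda_n=p(|v|^Ty)^2+q\sum t_jy_j^2$. Hence
$$\max_jt_j\le\lambda_n\le1,\qquad p+q\sum t_j^2\le\lambda_n\le p+q\max_jt_j,\qquad p\le\beta_n^2\le1.\tag{1}$$
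If $\|v\|_\infty\to0$, then $\lambda=p$ and $\beta=1$. Otherwise $\lambda>p$, provided $p<1$.

For $x>\sqrt c$, define
$$\alpha(x)^2=\frac{x^2-c}{x(x+c)},\qquad F(x)=\frac{1-\alpha(x)^2}{\alpha(x)^2}=\frac{c(1+x)}{x^2-c}.$$
To leading order, the prediction of [1] for $p\sigma^2>\sqrt c$ is
$$n^3\,\mathbb E[\Delta\omega^2]\to V_0:=6F(p\sigma^2).\tag{2}$$

By circularity, we may rotate the phases of the rows and columns so that $\omega_0=0$ and $v\ge0$. We do so in all proofs, write $a=a(0)$, and work with
$$Y=\widetilde X/\sqrt p=S+W,\qquad S_{kj}=\frac{\sigma M_{kj}v_j}{\sqrt{pn}},\quad W_{kj}=\frac{M_{kj}\xi_{kj}}{\sqrt{pm}}.$$
The rows of $Y$ are now i.i.d., so the coordinates of $\hat u$ are exchangeable.

Limits of random quantities are in probability unless stated otherwise, and $\Rightarrow$ denotes convergence in law. For vectors and matrices, $o_P(1)$ refers to the Euclidean and operator norms. A probability is *negligible* if it is $O(n^{-s})$ for every $s$.

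## III. PHASE TRANSITION AND DOA VARIANCE FOR ARBITRARY WAVEFORMS

### A. Central Limit Theorem

Set $\rho=\lambda\sigma^2$ and $u_\perp=a'(\omega_0)/\|a'(\omega_0)\|$. Choose the phase of $\hat u$ so that $B:=a(\omega_0)^H\hat u\ge0$.

**Theorem 1 (Arbitrary Waveforms):** If $\rho\le\sqrt c$, then $B\to0$. If $\rho>\sqrt c$ and $\alpha=\alpha(\rho)$, then $B\to\alpha\beta$,
$$n\,\mathbb E\big[(\Re\,u_\perp^H\hat u)^2\big]\to\frac{1-\alpha^2}{2},\tag{3}$$
and
$$n^{3/2}\Delta\omega\Rightarrow\mathcal N(0,V),\qquad V=\frac{6F(\lambda\sigma^2)}{\beta^2}.\tag{4}$$

### B. Best and Worst Waveforms

**Theorem 2 (Sharp Variance Bounds):** Let $p<1$ and $p\sigma^2>\sqrt c$. Every waveform sequence satisfies
$$\frac{6F(\sigma^2)}{p}\le V\le V^*:=\max_{0\le\tau\le1}\,6\Big(1+\frac{q\tau^2}{p}\Big)F\Big(\frac{\sigma^2p(p+q\tau)}{p+q\tau(1-\tau)}\Big).\tag{5}$$
The lower bound is attained by $v=e_1$. The upper bound is attained by placing energy
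$$t_1=\frac{p\tau}{p+q\tau(1-\tau)}+o(1)$$
in one snapshot, for a maximizing $\tau$, and spreading the remainder evenly. Moreover,
$$J(p):=\lim_{\sigma\to\infty}\frac{V^*}{V_0}=1+\max_{0\le\tau\le1}\frac{q^2\tau^3(1-\tau)}{p(p+q\tau)},\qquad \lim_{p\to0}pJ(p)=\frac4{27}.\tag{6}$$

### C. Discussion

For low-coherence waveforms, (3) is Conjecture 1 of [1]. Some assumption such as circularity is needed. With real noise, a real waveform and $\omega_0=0$, the vector $\hat u$ is real and $u_\perp$ is imaginary, so the left side of (3) vanishes.

The diagonal term in $A$ is the familiar bias caused by zero filling [15]. It raises the effective SNR from $p\sigma^2$ to $\lambda\sigma^2$, so low-coherence waveforms have the highest threshold. It also gives a strong snapshot too much weight. For small $p$ and high SNR, a pulse carrying about $3p$ of the energy makes MUSIC discard most of the information in the other snapshots.

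### D. Proof of Theorem 1

*Step 1: the masked signal.* We have $\mathbb ES^TS=\sigma^2A$, and entry $(j,l)$ of $S^TS$ has variance at most $\sigma^4t_jt_l/(p^2n)$. Summing these variances, and treating $S^Ta$ in the same way, gives
$$S^TS=\sigma^2A+o_P(1),\qquad S^Ta=\sigma\sqrt p\,v+o_P(1).$$
Thus $S_\perp=(I-aa^T)S$ satisfies $S_\perp^TS_\perp=\sigma^2q\,\mathrm{diag}(t_j)+o_P(1)$. By (1),
$$\|S\|^2\to\rho,\qquad\|S_\perp\|^2=\sigma^2q\max_jt_j+o_P(1)\le q\rho+o_P(1).\tag{7}$$
The second singular value of $S$ is at most $\|S_\perp\|$. Its leading left singular vector is therefore the real vector $u=Sy/\|Sy\|+o_P(1)$, and $a^Tu\to\beta$.

Apply Theorem 4 of Appendix A with $R=S$. It gives $B\to0$ when $\rho\le\sqrt c$. Otherwise it gives $\hat u=\alpha u+\zeta+o_P(1)$ with $a^T\zeta\to0$. Since $u$ is real and $2\|\Im\zeta\|^2=\|\zeta\|^2-\Re\,\zeta^T\zeta$, we get
$$B\to\alpha\beta,\qquad\|\Im\hat u\|^2\to\frac{1-\alpha^2}2,\qquad\|\Im\hat u\|_\infty\to0.\tag{8}$$

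*Step 2: a permutation statistic.* Let $\Lambda=n^{-1}\sum_kd_k\Im\hat u_k$. Given its unordered coordinates, $\Im\hat u$ is a uniform rearrangement of a vector with zero sum. For real zero-sum vectors $d,x$ and a uniform permutation $\pi$,
$$\mathbb E\Big(\sum_k d_kx_{\pi(k)}\Big)^2=\frac{\|d\|^2\|x\|^2}{n-1}.$$
Since $u_\perp=id/\|d\|$, this gives the exact identity
$$(n-1)\,\mathbb E[(\Re\,u_\perp^H\hat u)^2]=\mathbb E\|\Im\hat u\|^2.$$
Now (3) follows from (8) by bounded convergence.

The Wald–Wolfowitz–Noether theorem [16] states that the standardized permutation sum is asymptotically normal if $\|d\|_\infty=O(\|d\|/\sqrt n)$ and $\|x\|_\infty=o(\|x\|)$. Using (8) and $\|d\|^2=n(n^2-1)/12$, we obtain
$$\Lambda\Rightarrow\mathcal N\big(0,(1-\alpha^2)/24\big).\tag{9}$$
By Lemma 2 of Appendix B, each moment of $\Lambda$ is bounded in $n$.

*Step 3: linearization.* Write
$$f(x)=a(x/n)^H\hat u=BK_n(x)+e(x),\qquad K_n(x)=\frac{\sin(x/2)}{n\sin(x/2n)}.$$
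Apply Lemma 2 to the zero-sum vector $\hat u-Ba$, and then Bernstein's inequality. Outside an event of negligible probability, $e$, $e'$ and $e''$ are uniformly $O(n^{-1/2}\log n)$.

Fix $\gamma>0$ and suppose also that $B\ge\gamma$. Since $|K_n(x)|\le1-C^{-1}\min(x^2,1)$ for $|x|\le\pi n$, the maximizer $n\Delta\omega$ of $|f|$ is $o(1)$. The function $|f|^2/2$ has derivative $B\Lambda/\sqrt n$ at zero. Between zero and the maximizer, its second derivative is $-B^2/12+o(1)$. The mean value theorem yields
$$n\Delta\omega=o(1),\qquad n^{3/2}\Delta\omega=(12+o(1))\Lambda/B\quad\text{on }\{B\ge\gamma\}.\tag{10}$$
This holds outside the negligible event, with deterministic bounds on the $o(1)$ terms. Equations (8)–(10) prove (4). ∎

### E. Proof of Theorem 2

Define the probability vector $s_j=v_jy_j/(v^Ty)$, and put $\tau=\|s\|$. The eigenvalue equation $(\lambda_n-qt_j)y_j=pv_j(v^Ty)$, together with $\sum t_j=1$ and $\lambda_n=y^TAy$, gives
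$$t_j=\frac{\lambda_ns_j}{p+qs_j},\qquad\frac1{\lambda_n}=\sum_j\frac{s_j}{p+qs_j},\qquad\beta_n^{-2}=1+\frac{q\tau^2}p.\tag{11}$$
Conversely, every probability vector $s$ arises from the waveform defined by (11). Indeed, $(s_j/v_j)$ is then a positive eigenvector of $A$ on the support of $s$, hence the Perron vector.

Since $s_j\le\tau$,
$$\frac p{\lambda_n}=1-q\sum_j\frac{s_j^2}{p+qs_j}\le1-\frac{q\tau^2}{p+q\tau}=\frac{p+q\tau(1-\tau)}{p+q\tau}.$$
As $F$ is decreasing, the upper bound follows. Equality holds in the limit if $s_1=\tau$ and the other $s_j$ equal $(1-\tau)/(m-1)$. By (11), this is the stated waveform.

For the lower bound, $\beta^{-2}\ge\lambda/p$ and $xF(x)$ is decreasing. Hence $V\ge6\lambda F(\lambda\sigma^2)/p\ge6F(\sigma^2)/p$. Equality holds for $v=e_1$, where $\lambda=1$ and $\beta^2=p$.

Finally, $F(x)\sim c/x$, so
$$J(p)=\max_\tau\frac{(p+q\tau^2)(p+q\tau(1-\tau))}{p(p+q\tau)},$$
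which is the expression in (6). Multiplied by $p$, the maximand converges uniformly to $\tau^2(1-\tau)$ as $p\to0$. The maximum of this limit is $4/27$. ∎

## IV. MSE OF THE DOA ESTIMATE AND THE TENTH-MOMENT CONDITION

### A. Necessary and Sufficient Conditions

Throughout this section, $\rho=\lambda\sigma^2>\sqrt c$. Let
$$Q(x)=\mathbb P(|\xi|>x),\qquad N_n(\ell)=pnm\,Q(\ell\sqrt{pm}).$$
Thus $N_n(\ell)$ is the expected number of entries of $W$ with modulus above $\ell$. It tends to zero for fixed $\ell>0$, because $\mathbb E|\xi|^4<\infty$. The next two propositions identify $\sqrt\rho$ as the critical size of one noise entry.

**Proposition 1 (Breakdown):** Fix $\sqrt\rho<\ell_1<\ell_2$. Let $\mathcal E$ be the event that exactly one entry of $W$ has modulus in $(\ell_1,\ell_2]$. Then $\mathbb P(\mathcal E)=(1+o(1))(N_n(\ell_1)-N_n(\ell_2))$. Along the $n$ with $\mathbb P(\mathcal E)>0$, the conditional law of $\Delta\omega$ given $\mathcal E$ converges to the uniform law on $[-\pi,\pi)$.

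**Proposition 2 (No Breakdown):** Suppose $\eta_n:=N_n(1/\log n)\to0$. For each $0<\ell<\sqrt\rho$ there is $\gamma>0$ such that
$$\mathbb P\big(B<\gamma,\ \max|W_{kj}|\le\ell\big)\le\varepsilon_n,$$
where $\varepsilon_n$ equals $\eta_n^2+\eta_n(\log n)^2/m$ plus a negligible term.

**Theorem 3 (Sharp Tail Conditions):** Let $\lambda\sigma^2>\sqrt c$ and $\mu_r=\mathbb E|\mathcal N(0,V)|^r$.

(a) For every $r>0$, we have $\mathbb E|n^{3/2}\Delta\omega|^r\to\mu_r$ if and only if $x^{4+3r}Q(x)\to0$.

(b) If $Q$ is regularly varying with index $-\nu<-4$, then
$$\mathbb E[\Delta\omega^2]\sim\frac V{n^3}+\frac{\pi^2}3\,pnm\,Q\big(\sigma\sqrt{p\lambda m}\big).\tag{12}$$

(c) If the experiments for different $n$ are independent, then $\Delta\omega\to0$ almost surely if and only if $\mathbb E|\xi|^6<\infty$.

(d) Suppose each entry of $\widetilde X$ is projected onto the disc of radius $1/\log n$ before MUSIC is applied. Then (4) holds and all absolute moments converge, with no further tail condition.

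**Corollary 1 (Range of Validity):** Let $p<1$. Formula (2) holds for every $\sigma^2>\sqrt c/p$ if and only if
$$\|v\|_\infty\to0\qquad\text{and}\qquad x^{10}Q(x)\to0.$$

### B. Proof of Proposition 1

The number of entries in the window is binomial with vanishing mean, which gives the formula for $\mathbb P(\mathcal E)$.

Condition on $\mathcal E$ and, for now, on the position $(k,j)$ and value $L$ of the exceptional entry. The joint law of the other entries of $(M,W)$ is within $N_n(\ell_1)=o(1)$ of its unconditioned law in total variation. We can therefore couple with an unconditioned pair $(S^0,W^0)$ so that
$$W=W^0+Le_ke_j^T+o_P(1),\qquad S=S^0+o_P(1).\tag{13}$$
Theorem 4 applies along every sequence of choices of $(k,j,L)$ with $|L|$ convergent. Its conclusions are therefore uniform in these choices.

It gives $\|W\|\ge\Phi(\ell_1^2)-o_P(1)$, with $\Phi$ as in Appendix A. By rank-one interlacing, the second singular value of $Y$ is at most $\|S^0+W^0\|+o_P(1)$, which tends to $\Phi(\rho)<\Phi(\ell_1^2)$. Hence $\|W\|$ is separated from all but the largest singular value of $Y$.

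Let $(x,x^{\mathrm r})$ be the leading left and right singular vectors of $W$. Theorem 4 also gives, up to a phase, $x=\alpha(|L|^2)e_k+\zeta+o_P(1)$ with $\|\zeta\|_\infty=O_P(n^{-1/4})$. The coordinates other than $k$ that exceed $n^{-1/6}$ in modulus thus carry mass $o_P(1)$. For $\kappa=(1-\alpha(\ell_2^2)^2)/2>0$, it follows that
$$\sum_l|x_l|^2\,\mathbf 1\{|x_l|\le n^{-1/6}\}\ge\kappa\quad\text{with probability tending to one.}\tag{14}$$

Now condition only on $\mathcal E$. The law of $(M,W)$ is invariant under row and column permutations. Given $M$, the law of $W$ is invariant under phase rotations of its rows and columns. Averaging over these phases removes the cross terms, so
$$\mathbb E\|S^Tx\|^2=\mathbb E\sum_k|x_k|^2\|S_{k\cdot}\|^2\le\frac{\sigma^2}{pn},\qquad
\mathbb E\|Sx^{\mathrm r}\|^2\le\frac{\sigma^2}p\sum_jt_j\,\mathbb E|x^{\mathrm r}_j|^2=\frac{\sigma^2}{pm}.$$
Thus $(x,x^{\mathrm r})$ solves the singular vector equations of $Y$ at the value $\|W\|$ with residual $O_P(n^{-1/2})$. The separation above implies $\|\hat u-x\|=O_P(n^{-1/2})$, when the phase of $\hat u$ is chosen to minimize this distance.

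The pair $(x,\hat u)$ is jointly exchangeable, and the law of $x$ is invariant under coordinatewise phase rotations. Lemma 3 of Appendix B completes the proof. ∎

### C. Proof of Proposition 2

Call an entry of $W$ *large* if its modulus exceeds $\delta=1/\log n$. Two or more large entries occur with probability at most $\eta_n^2$. At most $\log^2n$ columns have $v_j>\delta$. They contain a large entry with probability at most $\eta_n(\log n)^2/m$.

Exclude these events, and condition on the positions and values of the large entries. Either there is one, with value $|L|\le\ell$ at a position $(k,j)$ with $v_j\le\delta$, or there is none and we put $L=0$. Since $\eta_n\to0$, the coupling (13) is again available.

When $L\ne0$, row $k$ and column $j$ of both $S^0$ and $S^0_\perp$ have norm $O(\delta)$. In either case, (7) gives
$$\|S^0+Le_ke_j^T\|^2\to\rho,\qquad\|S^0_\perp+Le_ke_j^T\|^2\le\rho_1+o_P(1),$$
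where $\rho_1=\max(q\rho,\ell^2)<\rho$. Applying Theorem 4 along subsequences yields, uniformly in the conditioning,
$$\|Y\|\to\Phi(\rho),\qquad\|(I-aa^T)Y\|\le\Phi(\rho_1)+o_P(1).\tag{15}$$

Talagrand's inequality [17, Theorem 2.1.13] concerns a convex 1-Lipschitz function of independent complex variables bounded by $K$. Such a function deviates from its median by $t$ with probability at most $Ce^{-t^2/(CK^2)}$.

Under our conditioning, the entries of $Y$ that are not fixed are independent and bounded by $2\delta$. Both norms in (15) are convex and 1-Lipschitz in these entries. So (15) holds to within any fixed error, except with negligible probability. Finally, applying $(I-aa^T)Y$ to the leading right singular vector of $Y$ shows that
$$B^2\ge1-\|(I-aa^T)Y\|^2/\|Y\|^2.$$
Since $\Phi(\rho_1)<\Phi(\rho)$, the claim follows. ∎

### D. Proof of Theorem 3

Take $\ell<\sqrt\rho<\ell_1<\ell_2$. On $\mathcal E^c$ we use (4), $\mathbb P(\mathcal E)\to0$ and Fatou's lemma. On $\mathcal E$ we use Proposition 1. This gives the lower bound
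$$\mathbb E|\Delta\omega|^r\ge(1-o(1))\Big[\mu_rn^{-3r/2}+\frac{\pi^r}{r+1}\mathbb P(\mathcal E)\Big].\tag{16}$$

For $0<\gamma<\alpha\beta$, equation (10) and the moment bounds on $\Lambda$ give $\mathbb E[|n^{3/2}\Delta\omega|^r;B\ge\gamma]\to\mu_r$. Suppose $\eta_n\to0$ and $\gamma$ is small. Since $\mathcal E\subset\{\max|W_{kj}|>\ell\}$, Proposition 2 bounds $\mathbb P(B<\gamma,\mathcal E^c)$ by $N_n(\ell)-\mathbb P(\mathcal E)+\varepsilon_n$. Therefore
$$\mathbb E|\Delta\omega|^r\le(1+o(1))\Big[\mu_rn^{-3r/2}+\frac{\pi^r}{r+1}\mathbb P(\mathcal E)\Big]+\pi^r\big[N_n(\ell)-\mathbb P(\mathcal E)+\varepsilon_n\big].\tag{17}$$

(a) If $Q(x)=o(x^{-4-3r})$, then $N_n(\ell)=o(n^{-3r/2})$ and $\eta_n=O(n^{-3r/2}\log^{4+3r}n)$. Hence $\varepsilon_n=o(n^{-3r/2})$, and (16)–(17) give convergence.

Conversely, take $\ell_2=3\ell_1$ and $x_n=\ell_1\sqrt{pm}$. Convergence and (16) force $Q(x_n)-Q(3x_n)=o(x_n^{-4-3r})$. Since $x_{n+1}/x_n\to1$, every interval $(x,2x]$ with $x$ large lies in some $(x_n,3x_n]$. Thus $Q(x)-Q(2x)=o(x^{-4-3r})$. Summing over $x,2x,4x,\dots$ proves the tail condition.

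(b) Both $\eta_n$ and $N_n(\sqrt\rho)$ equal $n^{2-\nu/2+o(1)}$, so $\varepsilon_n=o(N_n(\sqrt\rho))$. Also $N_n(x)/N_n(\sqrt\rho)\to(x/\sqrt\rho)^{-\nu}$. In (16)–(17) with $r=2$, let $n\to\infty$, and then let $\ell,\ell_1\to\sqrt\rho$ and $\ell_2\to\infty$.

(c) If $\mathbb E|\xi|^6<\infty$, then $\sum_nN_n(\ell)<\infty$ and $\eta_n=O(n^{-1}\log^6n)$, so $\sum\varepsilon_n<\infty$. Proposition 2, (10) and the Borel–Cantelli lemma give $n\Delta\omega\to0$ almost surely.

If $\mathbb E|\xi|^6=\infty$, take $\ell_2=3\ell_1$. For large $|\xi|$, the sum $\sum_nnm\,\mathbf 1\{x_n<|\xi|\le3x_n\}$ is of order $|\xi|^6$. Hence $\sum_n\mathbb P(\mathcal E)=\infty$. Proposition 1 gives $\sum_n\mathbb P(|\Delta\omega|>\pi/2)=\infty$, and the second Borel–Cantelli lemma applies.

(d) Clipping commutes with phase rotations. It replaces $Y$ by $Y-h(Y)$, where $h$ is entrywise complex soft thresholding at $\delta'=1/(\sqrt p\log n)$. For large $n$,
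$$|h(Y_{kj})-h(W_{kj})|\le S_{kj}\mathbf 1\{|W_{kj}|>\delta'/2\},$$
so $h(Y)-h(W)\to0$ in Frobenius norm.

The entries of $h(W)$ are i.i.d. and centered, with fourth moment $o(n^{-2})$. For i.i.d. centered entries and $m\asymp n$, Latała's theorem [18] bounds the expected norm by $C\sqrt n$ times the $L^4$ norm of an entry. Hence $h(Y)=o_P(1)$.

The clipped rows remain i.i.d., so the proof of Theorem 1 is unchanged. All clipped entries are bounded by $\delta'$. The argument from (15) onward therefore applies without conditioning, and makes $\mathbb P(B<\gamma)$ negligible. All moments converge by (10). ∎

### E. Proof of Corollary 1

Sufficiency is Theorem 3(a) with $r=2$, $\lambda=p$ and $\beta=1$.

Suppose (2) holds for all $\sigma^2>\sqrt c/p$. At any one such $\sigma$, (16) and the dyadic argument in (a) give $Q(x)=O(x^{-10})$. Then (17) with $\ell=c^{1/4}$ gives $V_0\le V+C$, with $C$ independent of $\sigma$.

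As $p\sigma^2\downarrow\sqrt c$, $V_0$ diverges, whereas $V$ stays bounded if $\lambda>p$. Hence $\lambda=p$, and (1) gives $\|v\|_\infty\to0$. Now $V=V_0$, and Theorem 3(a) gives the tail condition. ∎

## V. NUMERICAL EXAMPLES

The following values are evaluations of the limiting formulas, not simulations. We take $c=1$, $p=0.01$ and one pulse on a flat background.

| Energy in the pulse | Threshold for $\sigma^2$ | $V$ at $\sigma^2=1000$ |
|---|---|---|
| 0 (the case of [1]) | 100 | 0.667 |
| 2.9% | 34.3 | 9.60 |
| 100% | 1 | 0.601 |

Moving 2.9% of the energy into one snapshot lowers the threshold by 4.6 dB and raises the variance by 11.6 dB. The worst high-SNR losses are $J(0.1)\approx2.14$ and $J(0.01)\approx15.4$.

For a noise example, let $Q(x)\sim Cx^{-8}$. Above the threshold, (3), the CLT and almost sure consistency all hold. Yet by (12), the MSE is of order $n^{-2}$ rather than $n^{-3}$.

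## VI. CONCLUSION

For i.i.d. circular noise with finite fourth moment and fixed $p<1$, the formula of [1] holds throughout its SNR range exactly when $\|v\|_\infty\to0$ and the noise tail is $o(x^{-10})$. Theorems 1–3 give the limiting variance for all other waveforms, and the MSE for regularly varying tails with exponent above four. Below the threshold we have shown only that the overlap $B$ vanishes. Noncircular noise, vanishing $p$ and multiple sources are not covered.

## APPENDIX A: RANDOM MATRIX RESULTS FOR MASK-DEPENDENT SIGNALS

Let $b=1+\sqrt c$. Define $\Phi(x)=\sqrt{(1+x)(c+x)/x}$ for $x>\sqrt c$, and $\Phi(x)=b$ otherwise.

Call a matrix or vector *admissible* if it is a function of $M$ and is bounded entrywise by a deterministic array of bounded Frobenius norm. Examples are $a$, $S$, $S_\perp$ and $Le_ke_j^T$ with $L$ bounded. Sums and concatenations of two admissible matrices are admissible.

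The limits below are those of [8]. We need them for perturbations that depend on $W$ through the mask and may have unbounded rank.

**Theorem 4:** Let $R$ be admissible with $\|R\|^2\to\rho$ for some constant $\rho\geq0$. Let $Z=W+R+o_P(1)$ have leading left singular vector $\hat u$. Then $\|Z\|\to\Phi(\rho)$.

(a) If $\rho\le\sqrt c$, then $a^H\hat u\to0$.

(b) Suppose $\rho>\sqrt c$ and, with probability tending to one, the two largest singular values of $R$ are separated by a positive constant. Let $u$ be its leading left singular vector. Up to a phase, $\hat u=\alpha(\rho)u+\zeta+o_P(1)$, where
$$\|\zeta\|^2\to1-\alpha(\rho)^2,\quad\zeta^T\zeta\to0,\quad a^H\zeta\to0,\quad\|\zeta\|_\infty=O_P(n^{-1/4}).$$

### A. Resolvent Estimates

Write $\mathcal W=\begin{pmatrix}0&W\\W^H&0\end{pmatrix}$, and define $\mathcal R$ and $\mathcal Z$ likewise. Let $G(z)=(z-\mathcal W)^{-1}$, with off-diagonal part $G^\circ$.

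We use two classical facts for i.i.d. entries with finite fourth moment [19, Chs. 3 and 5]: $\|W\|\to b$, and the Marchenko–Pastur law. At $z=\Phi(x)>b$, they imply that the normalized traces of the two diagonal blocks of $G$ tend to
$$g_1=\frac z{c+x},\qquad g_2=\frac z{1+x}.$$
These satisfy $g_1=(z-g_2)^{-1}$, $g_2=(z-cg_1)^{-1}$ and $g_1g_2=1/x$. Put $D(z)=\mathrm{diag}(g_1I_n,g_2I_m)$.

**Lemma 1:** Let $T$ be admissible with $n+m$ rows. Then $T^H(G-D)T$ and its $z$-derivative tend to zero uniformly on compact subsets of $(b,\infty)$. For fixed $z>b$, we have $(G-D)T=G^\circ T+o_P(1)$, and the rows $r_k$ of $G^\circ T$ satisfy
$$\sum_k\|r_k\|^4=O_P(1/n),\qquad\sum_{k\le n}r_k^Tr_k=o_P(1).$$

*Proof:* Fix $b<b'<z$, and let $\mathbb E'$ denote expectation restricted to $\{\|W\|\le b'\}$. Let $h$ be column $l$ of $\mathcal W$ without its diagonal entry, and let $G^{(l)}$ be the resolvent of the corresponding minor. Then
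$$G_{ll}=(z-h^HG^{(l)}h)^{-1},\qquad G_{kl}=G_{ll}(G^{(l)}h)_k\quad(k\ne l).$$
The minor is independent of $h$ and has norm at most $\|W\|$. Given a minor of norm at most $b'$, the quadratic form has variance $O(1/n)$, and $(G^{(l)}h)_k$ has fourth moment $O(n^{-2})$. The conditional mean of the quadratic form tends to $g_2$ or $cg_1$, according to the block. Consequently,
$$\max_l\mathbb E'|G_{ll}-D_{ll}|^2\to0,\qquad\max_{k\ne l}\mathbb E'|G_{kl}|^4=O(n^{-2}).$$

Choose deterministic $w_k\ge\|T_{k\cdot}\|^2$ with $\sum w_k=O(1)$. The first estimate gives $\mathbb E'\|(G-D-G^\circ)T\|_F^2\to0$.

Given $M$, we may replace $G_{kl}$ by $\bar\epsilon_kG_{kl}\epsilon_l$, where the $\epsilon_k$ are independent uniform phases. This preserves the law of $G$ and changes neither $T$ nor $\|W\|$. The monomials $\bar\epsilon_k\epsilon_l$ with $k\ne l$ are orthonormal, so
$$\mathbb E'\|T^HG^\circ T\|_F^2\le\sum_{k\ne l}w_kw_l\,\mathbb E'|G_{kl}|^2=O(1/n),$$
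$$\mathbb E'\|r_k\|^4\le2\,\mathbb E'\Big(\sum_{l\ne k}w_l|G_{kl}|^2\Big)^2=O(n^{-2}).$$
The matrix $r_k^Tr_k$ contains only monomials $\bar\epsilon_k^2\epsilon_l\epsilon_{l'}$ with $l,l'\ne k$. These are orthogonal for different $k$. Hence
$$\mathbb E'\Big\|\sum_{k\le n}r_k^Tr_k\Big\|_F^2=\sum_{k\le n}\mathbb E'\|r_k\|^4=O(1/n).$$

Finally, the first two derivatives of $G-D$ are bounded on compact subsets of $(b,\infty)$ with probability tending to one. Pointwise convergence of $T^H(G-D)T$ therefore implies uniform convergence of it and of its derivative. ∎

### B. Proof of Theorem 4

*Upper bound on the norm.* Let $\psi$ be the top unit eigenvector of $\mathcal Z$, with eigenvalue $z=\|Z\|$. On $\{z\ge b+\epsilon\}$ we have $\psi=G(z)\mathcal R\psi+o_P(1)$. Thus $\varphi=\mathcal R\psi$ has norm bounded below, and Lemma 1 gives $\varphi=\mathcal RD\varphi+o_P(1)$. In blocks,
$$\varphi_1=g_2R\varphi_2+o_P(1),\qquad\varphi_2=g_1R^H\varphi_1+o_P(1).\tag{18}$$
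Hence $1/(g_1g_2)$ is within $o_P(1)$ of an eigenvalue of $RR^H$. This proves $\|Z\|\le\Phi(\rho)+o_P(1)$.

*Lower bound on the norm.* A perturbation of bounded Frobenius norm preserves the limiting singular value distribution, so $\|Z\|\ge b-o_P(1)$.

If $\rho>\sqrt c$, set $z=\Phi(\rho)$ and $\chi=(\sqrt{g_1}\,u,\sqrt{g_2}\,u^{\mathrm r})$, where $(u,u^{\mathrm r})$ is a leading singular pair of $R$. Then $D\mathcal R\chi=\chi+o_P(1)$, and so
$$(z-\mathcal Z)G\mathcal R\chi=\mathcal R\chi-\mathcal RG\mathcal R\chi+o_P(1)=o_P(1).$$
Since $\|G\mathcal R\chi\|$ is bounded below, $\mathcal Z$ has an eigenvalue $z+o_P(1)$.

*Part (b).* By (18) and the gap, $\varphi$ is asymptotically proportional to $\mathcal R\chi$. After a phase change, for some $k_0>0$,
$$\psi=k_0G\mathcal R\chi+o_P(1)=k_0(\chi+G^\circ\mathcal R\chi)+o_P(1).$$
Since $G^2=-G'$, Lemma 1 gives
$$k_0^{-2}\to-\rho\,(g_1g_2)'(z)=\frac{2z\rho}{\rho^2-c}.$$
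Thus $2k_0^2g_1\to\alpha(\rho)^2$. Let $\zeta$ be the first block of $\sqrt2\,k_0G^\circ\mathcal R\chi$. The row estimates of Lemma 1 give the claims on $\|\zeta\|_\infty$ and $\zeta^T\zeta$.

Lemma 1 with $T=[a,\mathcal R]$, where $a$ is padded by zeros, gives $a^H\zeta\to0$ and $R^H\zeta\to0$. In particular $u^H\zeta\to0$, which determines $\|\zeta\|$.

*Part (a).* Fix $x>\sqrt c$ and $z=\Phi(x)$. Now let $\psi=(z-\mathcal Z)^{-1}a$, so that $\psi=G(a+\mathcal R\psi)+o_P(1)$. Put $\psi'=D(a+\mathcal R\psi)$. Lemma 1 with the same $T$ gives
$$a^H\psi=a^H\psi'+o_P(1),\qquad(D^{-1}-\mathcal R)\psi'=a+o_P(1).$$
The upper left block of $(D^{-1}-\mathcal R)^{-1}$ is $g_1(I-RR^H/x)^{-1}$. Therefore
$$\frac{|a^H\hat u|^2}{2(z-\|Z\|)}\le a^H\psi\le\frac{g_1}{1-\sqrt c/x}+o_P(1).$$
Since $\|Z\|\to b$ and $z^2-b^2=(x-\sqrt c)^2/x$, letting $x\downarrow\sqrt c$ proves the claim. ∎

## APPENDIX B: RANDOM TRIGONOMETRIC POLYNOMIALS

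For $x\in\mathbb C^n$, let $P_x(\omega)=\sum_{k=1}^nx_ke^{-ik\omega}$, so that $|P_x(\omega)|=\sqrt n\,|a(\omega)^Hx|$.

**Lemma 2:** Let $x$ be either a uniform rearrangement of a fixed zero-sum vector, or a vector with fixed moduli and independent uniform phases. For deterministic $|c_k|\le1$,
$$\mathbb P\Big(\Big|\sum c_kx_k\Big|>t\|x\|\Big)\le Ce^{-t^2/C}.$$
Moreover, $\mathbb E\|P_x\|_\infty\le C\|x\|\sqrt{\log n}$, and $\|P_x\|_\infty\le\|x\|\log n$ except with negligible probability.

*Proof:* For independent phases, the tail bound is Hoeffding's inequality. For rearrangements, separate real and imaginary parts and write the sum as $\sum x_k(c_{\pi(k)}-c_{\rm av})$, where $c_{\rm av}$ is the mean of the $c_k$.

The variables $c_{\pi(k)}$ are negatively associated [20]. So the moment generating function of the terms with $x_k\ge0$ is at most its value under independence, and likewise for $x_k<0$. Hoeffding's lemma and Cauchy–Schwarz give the tail bound.

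By Bernstein's inequality $\|P_x'\|_\infty\le n\|P_x\|_\infty$, the supremum is at most twice the maximum over a grid of $O(n)$ points. A union bound finishes the proof. ∎

Subtracting the mean shows that every exchangeable $x$ satisfies, except with negligible probability,
$$|P_x(\omega)|\le\Big|\sum_kx_k\Big|\min\Big(1,\frac\pi{n|\omega|}\Big)+\|x\|\log n\qquad(|\omega|\le\pi).\tag{19}$$

**Lemma 3:** Let $x,x'$ be jointly exchangeable unit vectors with $\|x'-x\|=O_P(n^{-1/2})$. Suppose that the law of $x$ is invariant under coordinatewise phase rotations, and that (14) holds for some $\kappa>0$. Then any maximizer $\hat\omega$ of $|P_{x'}|$ is asymptotically uniform on the circle.

*Proof:* Put $w_k=|x_k|^2\mathbf 1\{|x_k|\le n^{-1/6}\}$, so that $\|w\|\le n^{-1/6}$. With probability tending to one, $\sum w_k\ge\kappa$ and (19) holds for $w$. In Steps 1 and 3 we condition on moduli with these properties. The phases $\phi_k$ of $x$ are then independent and uniform.

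*Step 1: the maximum is large.* We use the second moment method of Salem and Zygmund [21]. Let $P_1$ be the part of $P_x$ with $|x_k|\le n^{-1/6}$. Put $t=\frac12\sqrt{\log n}$ and $U=\int e^{t\Re P_1}\,d\omega/2\pi$.

Since $\log\mathbb Ee^{\Re(ze^{i\phi})}=|z|^2/4+O(|z|^4)$, we have $\log\mathbb EU=t^2\sum w_k/4+o(1)$ and
$$\frac{\mathbb EU^2}{(\mathbb EU)^2}=(1+o(1))\int e^{t^2\Re P_w/2}\frac{d\omega}{2\pi}\le(1+o(1))\big(1+t^4e^{t^2/2}\|w\|^2\big)\to1.$$
The inequality uses $e^s\le1+s+s^2e^{|s|}$, $\int P_w=0$, $|P_w|\le1$ and Parseval's identity. Thus $\max\Re P_1\ge\kappa t/4-o(1)$ with probability tending to one.

At the maximizer of $\Re P_1$, the independent remainder $P_x-P_1$ has second moment at most one. Hence $\|P_x\|_\infty\ge\kappa\sqrt{\log n}/10$ with probability tending to one.

*Step 2: $\hat\omega$ nearly maximizes $|P_x|$.* Let $I_0=\{|\omega|\le(\log n)/n\}$. We have $\mathbb E|P_x|^4\le2$, $\mathbb E|P_x'|^4\le2n^4$ and
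$$\max_{I_0}|P_x|^4\le|P_x(0)|^4+4\int_{I_0}|P_x|^3|P_x'|.$$
So $\max_{I_0}|P_x|=O_P(\log^{1/4}n)$.

By (19), $P_{x'-x}$ is uniformly $O_P(1)$ on $I_0$ and $O_P(1/\log n)$ outside it. By Step 1, with probability tending to one, neither $|P_x|$ nor $|P_{x'}|$ is maximized in $I_0$, and
$$|P_x(\hat\omega)|>\|P_x\|_\infty-\epsilon,\qquad\epsilon=(\log n)^{-3/4}.\tag{20}$$

*Step 3: distant peaks do not nearly tie.* We need an analogue for random phases of anti-concentration for Gaussian maxima [22]. Fix disjoint closed arcs $I,I'$, and define on the torus of phases
$$\Gamma_I(\phi)=\max_I|P_x|=\max_{\omega\in I,\ \psi\in\mathbb R}\ \sum_k|x_k|\cos(\phi_k-k\omega+\psi).$$
Each function in the last maximum is an eigenfunction of the Laplacian with eigenvalue $-1$. Positivity of the heat semigroup $H_s$ gives $H_s\Gamma_I\ge e^{-s}\Gamma_I$. For every Lipschitz $f\ge0$, therefore,
$$\mathbb E\langle\nabla\Gamma_I,\nabla f\rangle=\lim_{s\downarrow0}s^{-1}\mathbb E[f(\Gamma_I-H_s\Gamma_I)]\le\mathbb E[f\Gamma_I].$$

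Let $h=\Gamma_I-\Gamma_{I'}$, and let $h_\epsilon$ be $h$ clipped to $[-\epsilon,\epsilon]$. Use $f=\epsilon+h_\epsilon$ for $I$ and $f=\epsilon-h_\epsilon$ for $I'$, and add. By Lemma 2,
$$\mathbb E\big[\|\nabla h\|^2;|h|<\epsilon\big]\le4\epsilon\,\mathbb E\|P_x\|_\infty\to0.\tag{21}$$

Almost everywhere, the gradient of each maximum is that of a maximizing function. Let $\vartheta_k=\phi_k-k\omega+\psi$ and $\vartheta_k'=\phi_k-k\omega'+\psi'$ be the maximizing arguments for the two arcs. Then
$$\|\nabla h\|^2\ge\sum_kw_k(\sin\vartheta_k-\sin\vartheta_k')^2.$$
Expand each square using
$$(\sin\vartheta-\sin\vartheta')^2=1-\cos(\vartheta-\vartheta')+\cos(\vartheta+\vartheta')-\tfrac12\cos2\vartheta-\tfrac12\cos2\vartheta'.$$
With $\tilde w_k=w_ke^{2i\phi_k}$, this gives
$$\|\nabla h\|^2\ge\kappa-|P_w(\omega-\omega')|-2\|P_{\tilde w}\|_\infty=\kappa-o_P(1),$$
by (19), the separation of the arcs, and Lemma 2. Together with (21), this proves $\mathbb P(|h|<\epsilon)\to0$.

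*Step 4: conclusion.* Let $\omega^*$ be a uniformly chosen maximizer of $|P_x|$. It is uniform on the circle, because $x_k\mapsto x_ke^{ik\vartheta}$ preserves the law of $x$.

Cover the circle by $K$ equal closed arcs. By (20) and Step 3, the probability that $\hat\omega$ and $\omega^*$ lie in disjoint arcs tends to zero. Their distance is therefore at most $4\pi/K$ with probability tending to one. Since $K$ is arbitrary, the lemma follows. ∎
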